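# An exact stability criterion for polyhedral complementarity problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multivalued complementarity problem; Polyhedral multifunction; Outer Lipschitz continuity; Degree theory; Assignment problem

**Abstract.** We consider the complementarity problem on the nonnegative orthant for a polyhedral multifunction with nonempty compact convex values. We give a necessary and sufficient condition for all nearby problems to have solutions that obey an outer Lipschitz estimate. The perturbations are upper semicontinuous multifunctions with nonempty compact convex values, measured by a weighted distance to the reference graph. No homogeneity, copositivity or $R_0$ assumption is made, and the solution set may be unbounded. The condition is the infeasibility of a finite assignment problem, built from Brouwer degrees and from the solutions lying on the coordinate axes. It is strictly weaker than the classical nonzero-degree condition. The outer Lipschitz theorems of López follow as special cases of our results.

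## 1. Introduction

For a multifunction $\Upsilon:\mathbb R^n_+\rightrightarrows\mathbb R^n$, the multivalued complementarity problem reads

$$\text{find } x\ge0,\ y\in\Upsilon(x):\quad y\ge0,\quad \langle x,y\rangle=0. \tag{MCP}$$

We write $\mathrm{SOL}(\Upsilon)$ for the set of its solutions $x$. Our reference mapping will be polyhedral, which means that its graph is a finite union of polyhedra. Applications are described in [1,2].

López [1] studied mappings $\Phi+\Psi^0+q$, where $\Phi$ is polyhedral and homogeneous, and $\Psi^0$ is polyhedral, zero-homogeneous and fixed. His Theorems 29 and 30 concern three properties of the problems with $(q,\Phi)$ near $(q^0,\Phi^0)$:

1. they are solvable;
2. their solutions are uniformly bounded;
3. their solutions lie within a constant times the size of the perturbation from the reference solution set.

He proved the last two when $\mathrm{SOL}(\Phi^0)=\{0\}$. He proved all three when $\Phi^0,\Psi^0,\Phi$ are copositive and $\langle q^0,v\rangle>0$ for every nonzero $v\in\mathrm{SOL}(\Phi^0)$, extending Theorem 7.5.1 of [3]. Later work treats polynomial mappings [4] and the modulus in the third property [5].

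The standard general condition for the first property is that a bounded isolated part of the solution set have nonzero degree; see [6,7] and Chapter 5 of [8]. The exact criteria known to us require special structure, such as monotonicity [9], the $P_0$ property [10], or a nonsingularity assumption at a solution [11]. The degree condition is not necessary, even when all small continuous perturbations are allowed.

**Example 1.** On $\mathbb R^4_+$ let
$$F_1(x)=3x_2-2x_3-2x_4,\qquad F_i(x)=\varphi(x_1)-x_i\quad(i=2,3,4).$$

(a) For $\varphi(t)=t-1$ this is a linear complementarity problem whose solution set is a single ray.

(b) For $\varphi(t)=\min\{t-1,3-t\}$ the solution set is a compact segment of degree zero.

In both cases every sufficiently small continuous perturbation has a solution (see Example 18).

In this paper we find the exact condition. Certain segments of solutions on the coordinate axes, and the zero solution, act as necks: each carries one unit of degree, and no further degree can pass through it. Removing the necks splits the solution set into blocks. We prove that arbitrarily small perturbations can destroy all solutions exactly when the necks can be assigned to adjacent blocks so as to cancel the index of every bounded block.

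Section 2 defines these objects, and Section 3 gives an estimate valid for every polyhedral problem in our class. Section 4 proves the existence criterion. The main result is Theorem 15 in Section 5, which also characterizes when all three properties hold together. Its necessity part uses perturbations that need not be homogeneous.

We use the following notation. The norm $\|\cdot\|$ is the $\ell_1$-norm, $\mathbb B$ is its open unit ball, and $D_r=\{x\ge0:\|x\|\le r\}$. The distance to the empty set is $+\infty$. The unit vectors are $e^j$, and $\mathbf 1=\sum_je^j$. We write $z^+=\max\{z,0\}$ and $z^-=z^+-z$. For $J\subseteq\{1,\dots,n\}$ with complement $\bar J$, we set
$$\Pi_J=\{x:x_J>0,\ x_{\bar J}=0\},\qquad Q_J=\{z:z_J>0,\ z_{\bar J}<0\}.$$
Finally, $\mathcal C=\{(x,y):x,y\ge0,\ \langle x,y\rangle=0\}$ is the union of the polyhedral cones $\mathcal C_J=\{(x,y)\ge0:x_{\bar J}=0,\ y_J=0\}$.

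## 2. Necks and blocks of a polyhedral multifunction

Let $\mathcal U$ be the class of upper semicontinuous multifunctions $\mathbb R^n_+\rightrightarrows\mathbb R^n$ with nonempty compact convex values. Let $\mathcal P$ be the class of polyhedral multifunctions with such values. Throughout, $\Upsilon^0\in\mathcal P$ and $S=\mathrm{SOL}(\Upsilon^0)$.

The graph of $\Upsilon^0$ is the union of finitely many nonempty polyhedra $P$, called its pieces. With $P^\infty$ denoting the recession cone, there is $\beta>0$ such that
$$P=\{p\in P:\|p\|\le\beta\}+P^\infty\quad\text{for every piece }P. \tag{1}$$
No $P^\infty$ contains a vector $(0,w)$ with $w\neq0$. Hence $\Upsilon^0$ is bounded on bounded sets, and $\mathcal P\subseteq\mathcal U$.

**Definition 2.** The *deviation* of $\Upsilon\in\mathcal U$ from $\Upsilon^0$ is
$$\delta(\Upsilon)=\sup_{(x,y)\in\operatorname{gph}\Upsilon}\frac{\operatorname{dist}((x,y),\operatorname{gph}\Upsilon^0)}{1+\|x\|}.$$
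The *kernel* of $\Upsilon^0$ is the closed cone
$$K=\{v:(v,w)\in P^\infty\cap\mathcal C\text{ for some }w\text{ and some piece }P\}.$$

**Remark 3.** (a) If $\Upsilon^0=F$ is single-valued, it is Lipschitz continuous. Then $\delta(\Upsilon)$ agrees, up to constant factors, with the supremum of $\|y-F(x)\|/(1+\|x\|)$ over $\operatorname{gph}\Upsilon$.

(b) In [1], $\Upsilon^0=\Phi^0+\Psi^0+q^0$ with $\Psi^0$ bounded. The mappings $\Phi\in\mathcal P$ satisfy $\Phi(0)=\{0\}$ and $\Phi(\lambda x)=c(\lambda)\Phi(x)$ for $x$ in a simplex $\Delta_d$, where $c(\lambda)\to\infty$. Their distance $d_0$ is the supremum over $\Delta_d$ of the Hausdorff distances between their values.

Unless all these mappings vanish, $c$ is a multiple of some function $\lambda\mapsto\max\{\|y\|:y\in\Phi(\lambda x)\}$, which has finitely many affine pieces. So $c(\lambda)/(1+\lambda)$ is bounded and has a positive limit at infinity. It follows that
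$$\delta(\Phi+\Psi^0+q)\le\mathrm{const}\,\big(\|q-q^0\|+d_0(\Phi,\Phi^0)\big),\qquad K\subseteq\mathrm{SOL}(\Phi^0).$$
Both statements are trivial if all the mappings vanish.

We shall approximate $\Upsilon^0$ by continuous functions. For $0<\eta<1$ put
$$\Upsilon_\eta(x)=\operatorname{co}\Upsilon^0\big((x+\eta\mathbb B)\cap\mathbb R^n_+\big)+\eta\mathbb B.$$
This mapping has nonempty convex values and a relatively open graph. By upper semicontinuity and convexity,
$$\eta_m\to0,\ x^m\to x,\ y^m\in\Upsilon_{\eta_m}(x^m)\ \Longrightarrow\ \operatorname{dist}(y^m,\Upsilon^0(x))\to0. \tag{2}$$
An *$\eta$-selection* is a continuous function $h$ with $h(x)\in\Upsilon_\eta(x)$ for all $x\geq0$.

A mapping with nonempty convex values and open graph has a continuous selection, by a partition of unity. A selection prescribed on a closed set extends: a Tietze extension is a selection near that set and can be glued to a global one. The same holds for homotopies of selections. We use these facts without further comment.

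A *root* of a continuous function $h$ is a zero of its normal map $z\mapsto h(z^+)-z^-$. Thus $\mathrm{SOL}(h)$ consists of the positive parts of the roots. If the roots in an open set $V$ form a compact set, $\deg(h,V)$ denotes the Brouwer degree of the normal map on $V$ at $0$.

Suppose that $T$ is open in $\Pi_J$, and that the zeros of $h_J$ in $T$ form a compact set on which $h_{\bar J}>0$. Then
$$\deg\big(h,\{z\in Q_J:z^+\in T\}\big)=\text{the Brouwer degree of }h_J\text{ on }T. \tag{3}$$
Indeed, on $Q_J$ the normal map is $(h_J(z^+),h_{\bar J}(z^+)+z_{\bar J})$. One deforms $h_{\bar J}$ linearly to a positive constant and applies the product rule.

Now put
$$Z=\{z:z^-\in\Upsilon^0(z^+)\},\qquad Z_j(\alpha)=\{z\in Z:z_j=\alpha,\ z_i\le0\ \ \forall i\ne j\}\quad(\alpha\ge0).$$
The set $Z$ is a finite union of polyhedra, and $S=\{z^+:z\in Z\}$. Each $Z_j(\alpha)$ is compact and convex.

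**Definition 4.** Suppose $Z_j(\alpha)\neq\emptyset$. The value $\alpha$ is *thin* for the axis $j$ if every $z\in Z_j(\alpha)$ has $z_i<0$ for all $i\ne j$. Otherwise it is *thick*.

The thin values of each axis form a finite union of intervals. In the interior of each maximal such interval that is not a point, fix an interval $[a,b]$ with $0<a<b$. The set
$$N=\{z:a\le z_j\le b,\ z_i\le0\ \ \forall i\ne j\}$$
is an *axial neck*. If $0\in S$, then $N=-\mathbb R^n_+$ is also a neck, the *origin neck*. The *blocks* are the connected components of $Z\setminus\bigcup_N\operatorname{int}N$.

The necks are closed and pairwise disjoint. There are finitely many blocks, and each is a finite union of polyhedra. The thick values form a closed set. By convexity of $\Upsilon^0(\alpha e^j)$,
$$\alpha\text{ thin},\quad y\in\Upsilon^0(\alpha e^j),\quad y_j=0\ \Longrightarrow\ y_i>0\quad\forall i\ne j. \tag{4}$$

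For each block $A$ put
$$U_A=A+\rho\mathbb B,\qquad V_A=U_A\setminus\textstyle\bigcup_NN.$$
Here $\rho>0$ is so small that the sets $U_A$ have disjoint closures and $U_A$ meets only necks that $A$ meets. Fix $r_0\ge1$ such that $\|z^+\|<r_0$ on all necks and on $\overline{U_A}$ for every bounded block $A$. By (2) and (4), there is $\eta_0$ such that every $\eta_0$-selection $h$ has these properties:

- **(P1)** Each root with $\|z^+\|\le r_0$ lies in some $U_A$ or in the interior of a neck.
- **(P2)** On the segment $[a,b]e^j$ of an axial neck, $h_j=0$ implies $h_i>0$ for all $i\ne j$.

From now on $\eta\le\eta_0$. A *reference* $\eta$-selection is one with $h_j(ae^j)<0<h_j(be^j)$ for every axial neck, and with $h(0)>0$ if $0\in S$. Such selections exist and form a convex set. They have no root on the boundary of a neck. By (P1), they therefore have none on $\partial V_A$ when $A$ is bounded. Moreover,
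$$\deg(h,\operatorname{int}N)=1\quad\text{for every neck }N. \tag{5}$$
For axial necks this follows from (3). On the origin neck the normal map is $h(0)+z$.

**Definition 5.** The *index* of a bounded block is $\operatorname{ind}(A)=\deg(h,V_A)$, where $h$ is a reference selection.

By homotopy, excision and (2), the index does not depend on $h$, $\eta$ or $\rho$.

**Definition 6.** An *assignment* sends every neck to a block that it meets. It is *balanced* if every bounded block $A$ receives exactly $-\operatorname{ind}(A)$ necks. Unbounded blocks may receive any number. We consider the condition

$$\text{there is no balanced assignment.} \tag{E}$$

If there are no necks, the empty assignment is the only one.

Condition (E) can be written as a finite list of inequalities. For a set $\mathcal A$ of bounded blocks, let $\operatorname{ind}(\mathcal A)$ be the sum of their indices. Let $\nu_-(\mathcal A)$ count the necks that meet no block outside $\mathcal A$, and let $\nu_+(\mathcal A)$ count those that meet some block in $\mathcal A$.

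**Proposition 7.** *Condition (E) holds if and only if some set $\mathcal A$ of bounded blocks, possibly empty, satisfies*
$$\operatorname{ind}(\mathcal A)+\nu_-(\mathcal A)>0\qquad\text{or}\qquad\operatorname{ind}(\mathcal A)+\nu_+(\mathcal A)<0.$$

**Proof.** A balanced assignment gives $\nu_-(\mathcal A)\le-\operatorname{ind}(\mathcal A)\le\nu_+(\mathcal A)$ for all $\mathcal A$.

Conversely, assume these inequalities. Take $-\operatorname{ind}(A)\ge0$ copies of each bounded block, and as many copies of each unbounded block as there are necks. Join each neck to the copies of the blocks that it meets.

By Hall's theorem, the left inequalities give a matching that covers the necks. The right ones give a matching that covers the copies of the bounded blocks. The Mendelsohn–Dulmage theorem says that if two vertex sets on opposite sides of a bipartite graph can each be covered by a matching, then one matching covers both (see [12]). Such a matching is a balanced assignment. □

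## 3. Asymptotic analysis

We use Hoffman's bound [13]: if two polyhedra $P,P'$ meet, then $\operatorname{dist}(p,P\cap P')\le\mathrm{const}\cdot\operatorname{dist}(p,P)$ for all $p\in P'$. Applying it piece by piece is Robinson's idea [14]. The role of recession directions in such bounds appears in [15].

**Theorem 8.** *There is $\kappa>0$ such that, for all $\Upsilon\in\mathcal U$ and $x\in\mathrm{SOL}(\Upsilon)$,*
$$\min\{\operatorname{dist}(x,S),\ 1+\operatorname{dist}(x,K)\}\le\kappa\,\delta(\Upsilon)(1+\|x\|).$$

**Proof.** Choose $y\in\Upsilon(x)$ and $J$ with $(x,y)\in\mathcal C_J$. Choose a piece $P$ with
$$t:=\operatorname{dist}((x,y),P)\le\delta(\Upsilon)(1+\|x\|).$$
If $P$ meets $\mathcal C_J$, Hoffman's bound gives $\operatorname{dist}(x,S)\le\mathrm{const}\cdot t$.

Otherwise $t\ge\operatorname{dist}(P,\mathcal C_J)>0$. By (1), $\operatorname{dist}((x,y),P^\infty)\le t+\beta$. Hoffman's bound for $P^\infty$ and $\mathcal C_J$ gives $\operatorname{dist}(x,K)\le\mathrm{const}\cdot(t+\beta)$. Since $t$ is bounded away from zero, $1+\operatorname{dist}(x,K)\le\mathrm{const}\cdot t$. There are only finitely many pairs $(P,J)$. □

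**Corollary 9.** *(a) For every $r>0$ there are $\varepsilon,\mu>0$ such that $\operatorname{dist}(x,S)\le\mu\delta(\Upsilon)$ whenever $\delta(\Upsilon)\le\varepsilon$ and $x\in\mathrm{SOL}(\Upsilon)\cap D_r$.*

*(b) A vector $v$ with $\|v\|=1$ lies in $K$ if and only if there are $\Upsilon^m\in\mathcal U$ and $x^m\in\mathrm{SOL}(\Upsilon^m)$ with $\delta(\Upsilon^m)\to0$, $\|x^m\|\to\infty$ and $x^m/\|x^m\|\to v$.*

**Proof.** (a): Take $\mu=\kappa(1+r)$ and $\varepsilon<1/\mu$.

(b): A nonempty $P\cap\mathcal C_J$ has recession cone $P^\infty\cap\mathcal C_J$, so $S$ lies within bounded distance of $K$. For sequences as stated, Theorem 8 therefore gives $\operatorname{dist}(x^m,K)/\|x^m\|\to0$, and $v\in K$.

Conversely, let $(v,w)\in P^\infty\cap\mathcal C$ and $(\bar x,\bar y)\in P$. Put
$$\Upsilon^m(x)=\Upsilon^0\big(x+\tfrac{\|x\|}{m}\bar x\big)-\tfrac{\|x\|}{m}\bar y.$$
Then $\delta(\Upsilon^m)\le\|(\bar x,\bar y)\|/m$ and $mw\in\Upsilon^m(mv)$, so $mv$ is a solution. □

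## 4. Existence results

We first show how assignments arise from perturbations.

**Lemma 10.** *Let $h^*$ be a reference $\eta$-selection, and let $h$ be an $\eta$-selection with no root in any neck. Put $h^s=(1-s)h^*+sh$ for $s\in[0,1]$.*

*(a) For each neck $N$, exactly one point $z_N\in\partial N$ is a root of some $h^s$. Sending $N$ to the block $A$ with $z_N\in U_A$ defines an assignment. For every bounded block,*
$$\deg(h,V_A)=\operatorname{ind}(A)+\#\{\text{necks sent to }A\}. \tag{6}$$

*(b) For all small $\eta$, every assignment arises from such a pair $(h^*,h)$.*

**Proof.** (a): For the origin neck, the segment from $h^*(0)>0$ to $h(0)\not\ge0$ meets $\partial\mathbb R^n_+$ exactly once.

For an axial neck, (P2) shows that $h_j$ has a constant nonzero sign on $[a,b]e^j$. It also shows that the roots of $h^s$ on $\partial N$ correspond to zeros of $h^s_j$ at $ae^j$ or $be^j$. There is exactly one. It occurs at $a$ if $h_j>0$ and at $b$ if $h_j<0$.

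By (P1), $z_N$ lies in a unique $U_A$. The block $A$ meets $N$ by the choice of $\rho$.

Fix a bounded block $A$, write $N\to A$ if $N$ is sent to $A$, and consider the open set
$$W=\Big(U_A\setminus\bigcup_{N\not\to A}N\Big)\cup\bigcup_{N\to A}\operatorname{int}N.$$
Every root $z\in\overline W$ of any $h^s$ lies in $W$:

- If $z$ is in no neck, then $z\in U_A$ by (P1).
- If $z\in N$ and $N\to A$, then $z\in\operatorname{int}N$ or $z=z_N\in U_A$.
- The case $z\in N$ with $N\not\to A$ cannot occur, since $\operatorname{int}N$ and $z_N$ lie outside $\overline W$.

These roots are bounded, so $\deg(h^s,W)$ is constant. Evaluating it at $s=0$ by (5), and at $s=1$, gives (6).

(b): A block that meets an axial neck contains $Z_j(a)$ or $Z_j(b)$. For $\alpha\in[a,b]$, the set $\Upsilon_\eta(\alpha e^j)$ meets both half-spaces $y_j>0$ and $y_j<0$. We can thus prescribe either sign for $h_j$ on $[a,b]e^j$. By (2), $z_N$ is then close to $Z_j(a)$ or to $Z_j(b)$, respectively.

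To send the origin neck to $A$, take $-w\in A\cap\partial N$. Prescribe $h^*(0)=w+\tau\mathbf 1$ and $h(0)=w-\tau\mathbf 1$ with $\tau>0$ small. □

In Lemmas 11–13 we assume that
$$\Upsilon^0(x)=\{-\mathbf 1\}\quad\text{for all sufficiently large }\|x\|. \tag{7}$$
This assumption is removed in Theorem 14.

Fix $\eta$. The set $\Omega=\{z:z^-\in\Upsilon_\eta(z^+)\}$ is open and bounded, and it contains the roots of all $\eta$-selections. Let $E_k$ be the set of vectors with at least $k$ positive coordinates, and put $\Omega_k=\Omega\cap E_k$. Let $X_k$ be the set of $x\ge0$ with at most $k$ positive coordinates.

By a *cube* we mean an open cube with sides parallel to the axes. Its intersection with $E_k$ is connected or empty, because any two points of it are joined through their coordinatewise maximum.

Let $k\geq1$. The *lower $k$-chambers* are the components of the sets $\Omega\cap Q_J$ with $|J|=k$. The *upper $k$-chambers* are the components of $\Omega_{k+1}$. The chambers are open and pairwise disjoint, and their union is dense in $\Omega_k$.

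The remaining points of $\Omega_k$ are the *$k$-wall points*. They have exactly $k$ positive coordinates and at least one zero coordinate. A small cube centered at a wall point meets exactly one lower and one upper chamber, which we call *adjacent* to that point.

A selection is *$k$-regular* if all its roots lie in $k$-chambers. It then has a degree on each chamber, and only finitely many chambers contain roots.

**Lemma 11.** *Let $h$ be a $k$-regular $\eta$-selection, and let $z$ be a $k$-wall point with adjacent lower chamber $R$ and upper chamber $Y$. Suppose $x=z^+\notin\mathrm{SOL}(h)$, and let $\sigma=\pm1$.*

*(a) There is a $k$-regular $\eta$-selection whose chamber degrees are obtained from those of $h$ by moving $\sigma$ units from $Y$ to $R$.*

*(b) Let $z'$ be a $k$-wall point with $z'^+=x$ and adjacent upper chamber $Y'$. Then one can instead move $\sigma$ units from $Y$ to $Y'$, without changing the solutions in $X_k$.*

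**Proof.** Let $x\in\Pi_J$ and $u=\sum_{i\notin J}e^i$. For small $\tau>0$, the vectors $p=z^--\tau u$ and $w=z^-+\tau u$ belong to $\Upsilon_\eta(x)$. They satisfy $p_J=w_J=0$, $p\not\ge0$ and $x-w\in R$.

We deform $h$ on a small compact neighborhood of $x$ in $\Pi_J$ and keep it fixed on the rest of $X_k$. Each deformation is extended to a homotopy of $\eta$-selections. We begin with three preparatory steps.

1. Since $x$ is not a solution, a small deformation achieves $h_J(x)\ne0$ without creating solutions in $X_k$.
2. On a ball where $h_J\ne0$ and $p\in\Upsilon_\eta(\cdot)$, deform $h$ linearly to $(1-\theta)h+\theta p$. Here $\theta$ is a cutoff equal to $1$ near $x$. During this step the $J$-part vanishes in the ball only where the value is $p\not\geq0$.
3. Inside the region where the map equals $p$, add a small compactly supported term to its $J$-part. Choose it so that $x$ becomes an isolated zero of $h_J$ of local degree $\sigma$. The $\bar J$-part keeps a negative coordinate there.

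These steps change no root over $X_k$, and hence no chamber degree.

Let $\pi(s)$ be a path in $\Upsilon_\eta(x)\cap\{y_J=0\}$ starting at $p$, and consider $h+\theta\,(\pi(s)-p)$. Take a new cutoff $\theta$ with $\theta(x)=1$. Its support should be so small that these maps are selections and $x$ is the only zero of $h_J$ in it. The only additional root over $X_k$ is then $x-\pi(s)$, which is present when $\pi(s)\ge0$.

(a): Let $\pi$ run along $[p,w]$. The only root of the homotopy outside the chambers is $z$. If $B$ is a small cube centered at $z$, the degree is therefore constant on $R\cup Y\cup B$ and on every other chamber. By (3), the degree on $R$ increases by $\sigma$. So the degree on $Y$ decreases by $\sigma$.

(b): Define $p',w'$ from $z'$ in the same way, and continue $\pi$ along $[w,w']$ and $[w',p']$. On the first of these segments the additional root stays in $R$. On the second it disappears through $z'$. By the argument for (a), this moves $\sigma$ units from $R$ to $Y'$. □

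The next proof uses Hopf's theorem [16, Chapter 5]: a continuous map of degree zero from the boundary of a closed $k$-ball to $\mathbb R^k\setminus\{0\}$ extends to the ball without zeros. By radial truncation, the extension need not increase the maximum norm.

**Lemma 12.** *Suppose that some $\eta$-selection has no solution in $X_1$ and has degree zero on every component of $\Omega_2$. Then some $\eta$-selection has no solution at all.*

**Proof.** Call $h$ *generic* if, for each $J\ne\emptyset$, the function $h_J$ has finitely many zeros in $\Pi_J\cap\{z^+:z\in\Omega\}$ and no coordinate of $h_{\bar J}$ vanishes at them.

Every selection can be approximated uniformly on a large $D_r$ by generic ones. To see this, interpolate on a fine triangulation and add a small constant vector. The unsuitable constants lie in finitely many proper affine subspaces. If the roots lie in a union of disjoint open sets, a close approximation keeps them there and preserves the degrees. We make such an approximation before each operation below.

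Let $2\le k\le n$. Assume inductively that $h$ has no solution in $X_{k-1}$ and has degree zero on every component of $\Omega_k$. Being generic, $h$ is $k$-regular.

A component of $\Omega_k$ is covered by its chambers and by small cubes at its wall points. Since the chambers are dense, any two of them in this component are joined by a finite chain in which consecutive chambers are adjacent to a common wall point. We can shift each such point slightly along its face so that its positive part is not a solution. The chamber degrees in the component sum to zero. Hence finitely many applications of Lemma 11(a) make all of them zero.

Now let $R\subseteq Q_J$ be a lower chamber containing roots. The set $R'=\{z^+:z\in R\}$ is open in $\Pi_J$ and connected. For $x\in R'$ the set
$$\{y\in\Upsilon_\eta(x):y_J=0,\ y_{\bar J}>0\}$$
is nonempty and convex, and $x-y\in R$ for each of its elements. Let $g$ be a continuous selection of these sets.

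Remove from $R'$ the finitely many zeros of $h_J$ that are not solutions. The remainder $R''$ is connected because $k\ge2$. So it contains a smoothly embedded closed ball $T$ whose interior contains all the solutions in $R'$. By (3), $h_J$ has degree zero on $T$.

Replace $h$ on $R''$ by $g+\lambda(h-g)$. Here $\lambda:R''\to(0,1]$ is continuous, equals $1$ outside a compact set, and is very small on $T$. The zeros of $h_J$ are unchanged, and $h_{\bar J}$ stays positive at them. On $T$, the new map is as close to $g$ as we wish, so $h_{\bar J}>0$ there. By Hopf's theorem we can change $h_J$ inside $T$ to a function without zeros, small enough that the result is still a selection.

Along the linear homotopies for these two changes, every root over $R''$ lies in $R$. We keep $h$ fixed elsewhere on $X_k$ and extend. All maps in the homotopy are $k$-regular, so all chamber degrees remain zero.

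After treating the finitely many lower chambers with roots, we have no solution in $X_k$ and degree zero on every component of $\Omega_{k+1}$. The induction ends with $X_n=\mathbb R^n_+$. □

This cancellation argument fails for $k=1$. The axes are handled by the assignment.

**Lemma 13.** *If a balanced assignment exists, then for every $\eta\le\eta_0$ some $\eta$-selection has no solution.*

**Proof.** Let $Z^*$ be the compact set of points of $Z$ with at least two nonnegative coordinates. Let $\Lambda_j$ be $[0,\infty)$ with the intervals $(a,b)$ of the necks on axis $j$ removed.

The set $\{\alpha\in\Lambda_j:Z_j(\alpha)\ne\emptyset\}$ has finitely many components $L$, which are compact intervals. The sets $Z_j(L)=\bigcup_{\alpha\in L}Z_j(\alpha)$ are compact and connected, and two of them can meet only in $Z^*$. Together with $Z^*$, they make up the union of the blocks.

If $L$ has no thick value, then $Z_j(L)$ is a whole block. Otherwise the thick values in $L$ form an interval. Indeed, a thin value between two thick ones would lie in an open maximal interval of thin values inside $L$. That interval would contain a removed interval $(a,b)$.

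*Step 1: degree can be moved within a block.* For $z\in Z^*\cap A$, choose a cube $B_z\subseteq\Omega\cap U_A$ centered at $z$. Let $Y(z)$ be the component of $\Omega_2$ containing $B_z\cap E_2$. The map $z\mapsto Y(z)$ is locally constant on $Z^*$, so it takes finitely many values.

Relate two components of $\Omega_2$ if they are adjacent to $1$-wall points with the same positive part, and take the equivalence relation this generates. We claim that the class of $Y(z)$ is constant on $Z^*\cap A$.

If $z,z'\in Z^*\cap Z_j(\alpha)$, then for small $\tau>0$ the points $z+\tau e^j\in B_z$ and $z'+\tau e^j\in B_{z'}$ are $1$-wall points with the same positive part. So the class depends only on $\alpha$. The classes thus partition the interval of thick values in $L$ into finitely many compact sets, and only one class occurs on $Z^*\cap Z_j(L)$. Give that class to all of $Z_j(L)$. This defines a locally constant function on every block that meets $Z^*$. Connectedness proves the claim.

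By (2), we can fix $\eta'\le\eta$ such that every root in $E_2$ of an $\eta'$-selection lies in $\bigcup_zB_z$.

*Step 2: clearing the axes.* For each $j$, enlarge the intervals $L$ to pairwise disjoint compact intervals $L'$ that are neighborhoods of $L$ in $\Lambda_j$. Take them so small that $\Upsilon_{\eta'}(\alpha e^j)$ meets both half-spaces $y_j>0$ and $y_j<0$ for all $\alpha\in L'$.

By Lemma 10(b), realize the balanced assignment by $\eta''$-selections $h^*,h$, with $\eta''\le\eta'$ small. The origin is not a solution for $h$, by construction if $0\in S$ and by (2) otherwise. By (2), the solutions on axis $j$ lie in the interiors of the segments $L'e^j$. After a small perturbation, which preserves the assignment, $h_j\ne0$ at their endpoints.

We redefine $h$ on each $L'e^j$ as a selection of $\Upsilon_{\eta'}$ without solutions, keeping its endpoint values.

Suppose first that $L$ has no thick value, and let $A=Z_j(L)$. If $L'$, and then $\eta''$, are small enough, (2) and (4) give two facts:

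- Each zero of $h_j$ on $L'e^j$ has $h_i>0$ for all $i\ne j$, and it yields a root in $V_A$.
- Each root in $V_A$ is close to $A$, so it has $z_i<0$ for all $i\ne j$ and lies over $L'e^j$.

By (6), $\deg(h,V_A)=0$. By (3), $h_j$ therefore has the same sign at both endpoints. We join the endpoint values by a selection whose $j$th coordinate keeps that sign.

Suppose next that $L$ has a thick value. By openness, there are $\alpha_0\in\operatorname{int}L'$ and $p\in\Upsilon_{\eta'}(\alpha_0e^j)$ with $p_j=0$ and $p\not\ge0$. On each side of $\alpha_0$, choose a selection $g$ that has the prescribed endpoint value and whose $j$th coordinate has constant nonzero sign. Replace it by $(1-\theta)g+\theta p$, where the cutoff $\theta$ is supported near $\alpha_0$ and equals $1$ only at $\alpha_0$. The two halves join continuously. The $j$th coordinate vanishes only where the value is $p$, so there is no solution.

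Extend the resulting map on $X_1$ to an $\eta'$-selection $h'$. It has no solution in $X_1$. It agrees with $h$ at the origin and on all segments $[a,b]e^j$, so $(h^*,h')$ gives the same assignment. Hence $\deg(h',V_A)=0$ for every block $A$.

*Step 3: conclusion.* Every root of $h'$ lies in some $B_z\cap E_2$, and hence in some $V_A$. By Step 1, the roots in one $V_A$ lie in components of $\Omega_2$ from a single class. The degrees of $h'$ on the components in each class therefore sum to zero.

Finitely many applications of Lemma 11(b) with $k=1$ make each of these degrees zero, and they leave $X_1$ free of solutions. Lemma 12 finishes the proof. □

We now drop assumption (7).

**Theorem 14.** *Let $\Upsilon^0\in\mathcal P$.*

*(a) If (E) holds, there is $\varepsilon>0$ such that $\mathrm{SOL}(\Upsilon)\cap D_{r_0}\ne\emptyset$ for all $\Upsilon\in\mathcal U$ with $\delta(\Upsilon)\le\varepsilon$.*

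*(b) If (E) fails, there are continuous piecewise affine functions $f$ with $\mathrm{SOL}(f)=\emptyset$ and $\delta(f)$ arbitrarily small.*

**Proof.** (a): Take $\varepsilon<\eta_0/(1+r_0)$, and suppose that $\Upsilon$ has no solution in $D_{r_0}$. Its graph over $D_{r_0}$ is then a compact subset of the relatively open set $\operatorname{gph}\Upsilon_{\eta_0}\setminus\mathcal C$.

By Cellina's approximation theorem [17], every neighborhood of this compact graph contains the graph of a continuous function on $D_{r_0}$. Extending such a function, we obtain an $\eta_0$-selection with no solution in $D_{r_0}$. By Lemma 10(a), it defines a balanced assignment, a contradiction.

(b): Fix a balanced assignment, $r\ge r_0$ and $\epsilon>0$. Let $H=[-\ell,\ell]^n$ contain $-\mathbf 1$ and $\Upsilon^0(D_{r+1})$. Define $\widetilde\Upsilon\in\mathcal P$ by
$$\widetilde\Upsilon(x)=\begin{cases}\Upsilon^0(x),&\|x\|<r+1,\\ H,&\|x\|=r+1,\\ \{-\mathbf 1\},&\|x\|>r+1.\end{cases}$$
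It satisfies (7). We may use the same necks for it, and the bounded blocks of $\Upsilon^0$ remain blocks with the same indices.

There is exactly one further block $A_\infty$. Indeed, the set $\{z:\|z^+\|=r+1,\ z^-\in H\}$ is connected. Each remaining point of a formerly unbounded block is joined to this set by a path in that block.

Send to $A_\infty$ the necks that were sent to unbounded blocks. Realize this assignment by an $\eta$-selection $h$ for $\widetilde\Upsilon$, with $\eta$ so small that all roots lie in $\bigcup_AV_A$. The linear homotopy from $h$ to the constant $-\mathbf 1$ has bounded roots, so $\deg(h,\mathbb R^n)=0$. By (6), the degree vanishes on $V_A$ for $A\ne A_\infty$. It therefore vanishes on $V_{A_\infty}$ too, and the new assignment is balanced.

Lemma 13 gives $\eta$-selections for $\widetilde\Upsilon$ without solutions, with $\eta$ arbitrarily small. We restrict one to $D_r$ and interpolate it on a fine triangulation. By (2) and compactness, this gives a piecewise affine function $g$ on $D_r$ whose graph misses $\mathcal C$ and lies within distance $\epsilon$ of $\operatorname{gph}\Upsilon^0$.

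Define $f$ on the whole orthant by
$$f(x)=\lambda\,g(x/\lambda),\qquad\lambda=1+\|x\|/r.$$
This makes sense because $\|x/\lambda\|<r$. Since $\lambda$ is affine on $\mathbb R^n_+$, the function $f$ is continuous with finitely many affine pieces. Since $\mathcal C$ is a cone, $\mathrm{SOL}(f)=\emptyset$.

By (1), $\operatorname{dist}(\lambda p,P)\le(\lambda-1)\beta$ for $p\in P$. Hence
$$\operatorname{dist}((x,f(x)),\operatorname{gph}\Upsilon^0)\le\lambda\epsilon+(\lambda-1)\beta\le(\epsilon+\beta/r)(1+\|x\|).$$
It remains to take $r$ large and $\epsilon$ small. □

## 5. Stability results

**Theorem 15.** *For $\Upsilon^0\in\mathcal P$, the following statements are equivalent.*

*(a) Condition (E) holds.*

*(b) Every continuous piecewise affine function $f$ with $\delta(f)$ sufficiently small has $\mathrm{SOL}(f)\ne\emptyset$.*

*(c) There are $\varepsilon,r,\mu>0$ such that, for all $\Upsilon\in\mathcal U$ with $\delta(\Upsilon)\le\varepsilon$,*
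$$\emptyset\ne\mathrm{SOL}(\Upsilon)\cap D_r\subseteq\mathrm{SOL}(\Upsilon^0)+\mu\,\delta(\Upsilon)\,\overline{\mathbb B}. \tag{8}$$

*Moreover, (c) holds with the additional conclusion $\mathrm{SOL}(\Upsilon)\subseteq D_r$ if and only if (E) holds and $K=\{0\}$.*

**Proof.** Theorem 14(a) and Corollary 9(a) show that (a) implies (c), for any $r\ge r_0$. Clearly (c) implies (b), and (b) implies (a) by Theorem 14(b). By Corollary 9(b), the solutions are uniformly bounded for small deviations exactly when $K=\{0\}$. □

The copositive case is included as follows.

**Corollary 16.** *Let $\gamma:\mathbb R^n_+\to\mathbb R$ be continuous and positively homogeneous of degree one. Suppose that $\gamma>0$ on $K\setminus\{0\}$ and that $\langle x,y\rangle\ge\gamma(x)$ on $\operatorname{gph}\Upsilon^0$. Then (E) holds, and hence so does (8).*

*The constants can be chosen so that also $\mathrm{SOL}(\Upsilon)\subseteq D_r$ whenever $\delta(\Upsilon)\le\varepsilon$ and $\langle x,y\rangle\ge\gamma(x)-\varepsilon\|x\|$ on $\operatorname{gph}\Upsilon$.*

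**Proof.** We use truncation as in [1,2]. If (E) fails, there are continuous $f^m$ without solutions and with $\delta(f^m)\to0$. Fix $r$. The variational inequality for $f^m$ on $D_r$ is solvable by the Hartman–Stampacchia theorem. Since $\mathrm{SOL}(f^m)=\emptyset$, this gives $x^m$ and $\theta_m>0$ with
$$\|x^m\|=r,\qquad (x^m,f^m(x^m)+\theta_m\mathbf 1)\in\mathcal C.$$
Passing to a subsequential limit, we obtain $(x,y)\in\operatorname{gph}\Upsilon^0$ and $\theta$ with
$$\|x\|=r,\qquad(x,y+\theta\mathbf 1)\in\mathcal C,\qquad0\le\theta=-\langle x,y\rangle/r\le-\gamma(x/r).$$
Thus $x$ solves the problem for $\Upsilon^0(\cdot)+\theta\|\cdot\|\mathbf 1/r$, whose deviation is $O(1/r)$. As $r\to\infty$, a cluster point $v$ of $x/r$ lies in $K$ by Corollary 9(b). It satisfies $\gamma(v)\le0$, a contradiction.

For the last assertion, each solution in question satisfies $\gamma(x)\le\varepsilon\|x\|$. An unbounded sequence of such solutions with $\varepsilon\to0$ gives the same contradiction. □

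For single-valued mappings without solution segments on the axes, the criterion reduces to the degree condition.

**Corollary 17.** *Let $\Upsilon^0=F$ be single-valued, and suppose that $S$ contains no nondegenerate segment of a coordinate axis. Then the statements of Theorem 15 hold if and only if $F$ has nonzero degree on a small neighborhood of some bounded component of $Z$. This applies to $F(x)=Mx+q$ whenever no $j$ has $M_{jj}=q_j=0$.*

**Proof.** There are no axial necks. If $F(0)>0$, the origin neck meets no block, so (E) holds. In that case $-F(0)$ is an isolated point of $Z$ of degree one.

Otherwise the blocks are the components of $Z$, and there is exactly one assignment. Realize it by an $\eta$-selection $h$ with $\eta$ small. Then $\deg(h,V_A)=\deg(F,U_A)$ for each bounded block. By (6), the assignment is balanced exactly when all these degrees vanish.

For affine $F$, a segment of solutions on axis $j$ forces $M_{jj}=q_j=0$. □

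**Example 18.** We verify the claims of Example 1. For $J\subseteq\{2,3,4\}$, let $s(J)$ be the sum of the coefficients of $F_1$ indexed by $J$. It is nonzero when $J\ne\emptyset$.

Every solution has $\varphi(x_1)\ge0$, so $x_1>0$ and $F_1(x)=0$. It also has $x_i\in\{0,\varphi(x_1)\}$ for $i\geq2$. Hence
$$S=\{te^1:\varphi(t)\ge0\}.$$
The thin values are those with $\varphi(t)>0$. There is one neck, and there are two blocks $A\supseteq Z_1(a)$ and $A'\supseteq Z_1(b)$.

For small $\tau>0$, the selection $h=F-\tau e^1$ sends the neck to $A'$. Its solutions are strictly complementary. They have support $\{1\}\cup J$ and satisfy $\varphi(x_1)s(J)=\tau$. Thus $s(J)>0$, and $J$ is $\{2\}$, $\{2,3\}$ or $\{2,4\}$.

The Jacobian determinant on the support is $(-1)^{|J|}\varphi'(x_1)s(J)$. By (3), the three solutions near $e^1$ have total degree $-1+1+1=1$. So $\operatorname{ind}(A)=1$ by (6), and no balanced assignment exists.

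In case (a), we conclude that (8) holds, although $S$ has no bounded component.

In case (b), the three solutions near $3e^1$ have total degree $-1$. Hence $\operatorname{ind}(A')=-2$, and the degree of the whole segment $S$ is zero. A vector $v\in K$ satisfies $v\ge0$ and $-v_1-v_i\ge0$ for $i\ge2$, so $K=\{0\}$. All nearby problems therefore have nonempty, uniformly bounded solution sets that satisfy the outer Lipschitz estimate.

**Remark 19.** (a) By Remark 3(b), Corollary 9 contains Theorem 29 of [1]. Corollary 16 with $\gamma=\langle q^0,\cdot\rangle$ contains Theorem 30 of [1]. It also removes the copositivity of the perturbed mapping from the existence part of that theorem.

(b) A bounded isolated part of the solution set with nonzero degree persists under small perturbations. By Theorem 15, the degree condition therefore implies (E). Example 18 shows that the converse fails, even for linear problems.

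(c) The use of Hopf's theorem to remove solutions of total degree zero is classical. See [18] for fixed points, [19] for games and [20] for systems of equations. Local cut points are known to obstruct such arguments in fixed point theory [21], and necks play a similar role here. They arise because a perturbation of a complementarity problem changes the normal map only through a function of $z^+$. For the finite-dimensional family of payoff perturbations of a game, persistent components of index zero appear in [22].

(d) Condition (E) is sufficient for every subclass of perturbations. We do not claim that it is necessary when only linear or only homogeneous perturbations of $\Phi^0$ are allowed.

## References

[1] R. López, Stability results for polyhedral complementarity problems, Comput. Math. Appl. 58 (2009).

[2] M.S. Gowda, J.-S. Pang, Some existence results for multivalued complementarity problems, Math. Oper. Res. 17 (1992) 657–669.

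[3] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, 1992.

[4] V.T. Hieu, Solution maps of polynomial variational inequalities, arXiv:1807.00321.

[5] J. Camacho, Bridging local and semilocal stability: A topological approach, arXiv:2603.10542.

[6] M.S. Gowda, Applications of degree theory to linear complementarity problems, Math. Oper. Res. 18 (1993) 868–879.

[7] M.S. Gowda, J.-S. Pang, Stability analysis of variational inequalities and nonlinear complementarity problems, via the mixed linear complementarity problem and degree theory, Math. Oper. Res. 19 (1994) 831–879.

[8] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, 2003.

[9] S.M. Robinson, Generalized equations and their solutions, Part I: Basic theory, Math. Program. Study 10 (1979) 128–141.

[10] F. Facchinei, Structural and stability properties of $P_0$ nonlinear complementarity problems, Math. Oper. Res. 23 (1998) 735–745.

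[11] M.S. Gowda, J.-S. Pang, On solution stability of the linear complementarity problem, Math. Oper. Res. 17 (1992) 77–83.

[12] L. Lovász, M.D. Plummer, Matching Theory, North-Holland, 1986.

[13] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[14] S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Program. Study 14 (1981) 206–214.

[15] M.S. Gowda, An analysis of zero set and global error bound properties of a piecewise affine function via its recession function, SIAM J. Matrix Anal. Appl. 17 (1996) 594–609.

[16] M.W. Hirsch, Differential Topology, Springer, 1976.

[17] A. Cellina, Approximation of set valued functions and fixed point theorems, Ann. Mat. Pura Appl. 82 (1969) 17–24.

[18] B. O'Neill, Essential sets and fixed points, Amer. J. Math. 75 (1953) 497–509.

[19] S. Govindan, R. Wilson, Essential equilibria, Proc. Natl. Acad. Sci. USA 102 (2005) 15706–15711.

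[20] P. Franek, M. Krčál, Robust satisfiability of systems of equations, J. ACM 62 (2015); arXiv:1402.0858.

[21] B. Jiang, On the least number of fixed points, Amer. J. Math. 102 (1980) 749–763.

[22] E. Hauk, S. Hurkens, On forward induction and evolutionary and strategic stability, J. Econom. Theory 106 (2002) 66–90.
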